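\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,bm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ppn}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rmk}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bF}{\bm{F}}
\newcommand{\hT}{\widehat{\bm{T}}}
\newcommand{\hTs}{\widehat{\bm{T}}^\star}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\sT}{\mathsf{t}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\lm}{\lambda_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
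\DeclareMathOperator{\tr}{tr}

\title{A short analysis of spectral tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tensor completion asks for the missing entries of a low-rank tensor, given a
random sample of the others. Montanari and Sun (2016) showed that a spectral
method based on unfolding estimates a symmetric tensor of order $k$, dimension
$d$ and rank $r$ from about $rd^{k/2}$ entries, with no assumption on its
smallest singular value. Their proof, like later analyses of related methods,
passes through an operator norm bound for a sampled Gram matrix and a
perturbation theorem for its eigenspaces.

We give a short proof that compares the sampled and true Gram matrices in the
semidefinite order instead. Its only non-elementary input is Lieb's concavity
theorem. It applies to the same algorithm under weaker hypotheses, and covers
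every threshold above the noise level. It also shows that one logarithmic
exponent in the original statement needs correcting. We complement this with a
brief analysis, by the same method, of their second algorithm, for
overcomplete random three-tensors.
\end{abstract}

\maketitle

\section{Introduction}

Data indexed by several attributes form a tensor, and in practice most of its
entries are often missing. If the tensor has low rank, and its mass is not
concentrated on a few entries, one can hope to estimate it from a small random
sample. This is the task of \emph{tensor completion}. The basic example is a
symmetric tensor $\bT\in(\R^d)^{\otimes k}$ of the form
\begin{equation}\label{e:lowrank}
\bT=\sum_{s\le r}a_s\otimes\cdots\otimes a_s\,,
\end{equation}
of which $n$ entries are revealed. The main theorem of Montanari and Sun
\cite[Theorem~1]{MS} says that, for $r$ not too large, a single
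eigendecomposition followed by a projection gives small relative error once
\begin{equation}\label{e:sample}
n\gg rd^{k/2}\operatorname{polylog}(d)\,.
\end{equation}
The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Related work}
We describe the existing proofs, and then the sources of the ideas used here.

\subsubsection*{The original analysis}
For $k=3$, Barak and Moitra \cite{BM} reached sample sizes of order $d^{3/2}$
by semidefinite programming. Montanari and Sun instead unfold $\bT$ into a
matrix $X$, form an unbiased estimate $B$ of $XX^\sT$, and use the top
eigenvectors of $B$ to denoise a second sample. To bound $\|B-XX^\sT\|_\op$
they apply the matrix Bernstein inequality within each column, integrate the
tail to control a truncation error, and apply a truncated Bernstein inequality
across columns. The resulting bound has four regimes. They then use Wedin's
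$\sin\Theta$ theorem to compare eigenspaces of $B$ and $XX^\sT$ at two
different thresholds, and Bernstein's inequality once more for the denoising
step \cite[Appendices~B and~C]{MS}.

\subsubsection*{Later analyses}
Xia and Yuan \cite{XY} independently proposed a $U$-statistic in place of $B$.
Xia, Yuan and Zhang \cite{XYZ} threshold its eigenvalues and follow this with
power iterations, obtaining an error that decays like $n^{-1/2}$. The Gram
matrix with its diagonal deleted is studied by Cai et al.\ \cite{CLCPC} and in
the monograph \cite{CCFM}. These works also start from an operator norm bound
on the Gram matrix error. Their guarantees concern other estimators and depend
on a condition number, so they do not contain the theorem of \cite{MS}.
Stephan and Zhu \cite{SZ} obtain weak recovery from $O(d^{k/2})$ entries with a
non-backtracking operator.

\subsubsection*{Matrix concentration and low-rank approximation}
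Our concentration inequality (Proposition~\ref{p:conc}) is a variant of known
ones. The use of Lieb's theorem is due to Tropp, and the device of keeping the
variance inside the trace exponential comes from the matrix Freedman inequality
of Oliveira \cite{Oli} and Tropp \cite{Tro11}. Replacing a summand $A$ by the
logarithm of a quadratic polynomial in $A$ is an idea of Catoni \cite{Cat},
carried over to matrices by Minsker \cite[Lemma~3.1]{Min}. It is also known in
numerical linear algebra that a Gram matrix estimate yields a low-rank
approximation without any spectral gap \cite{DKM,DI}, and that a semidefinite
bound with both multiplicative and additive errors can serve this purpose
\cite{CMM}. From \cite{MS} we keep the decomposition of $B$ by columns, its
second moment computation, and the reduction to independent sampling. All of
these steps are proved below.

\subsection{Main contributions}

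\subsubsection*{A short proof for the unfolding estimator}
The proof rests on the observation that $B$ need only approximate $XX^\sT$ up
to constant factors. We show that
\begin{equation}\label{e:sandwich}
\tfrac23XX^\sT-\epsilon I\preceq B\preceq\tfrac43XX^\sT+\epsilon I\,,
\end{equation}
where $\epsilon$ is a single explicit term. This removes most of the earlier
argument, in three ways.
\begin{enumerate}[1.]
\item The variance of $B$ is bounded by a multiple of $XX^\sT$ plus a multiple
of $I$. If we refrain from taking its norm, the first part is absorbed in the
constants of \eqref{e:sandwich}. Only one regime remains, and no upper bound on
$n$ is needed.
\item Our concentration inequality involves only untruncated moments. There is
no truncation error to estimate, and the concentration within columns is
replaced by a count of revealed entries.
\item The right inequality in \eqref{e:sandwich} bounds the number of
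eigenvectors kept, and the left one bounds the part of $X$ they miss. Each
deduction takes one line, with no eigenspace perturbation theory.
\end{enumerate}
The theorem then follows from Pythagoras' identity and a second use of the same
concentration inequality.

\subsubsection*{The logarithmic factor}
The error bound printed in \cite[Theorem~1]{MS} has a factor $20(k\log d)^3$,
whereas the proof given there produces $20(k\log d)^4$. We prove the bound with
$8(k\log d)^4$, and show by an example that for the prescribed threshold the
exponent cannot be lowered. We also prove the printed bound, with exponent $3$,
for a threshold smaller by a factor $(k\log d)^2$. See Remark~\ref{r:log}.

\subsubsection*{Overcomplete three-tensors}
As a second application we treat the contraction algorithm of \cite{MS}, for
random three-tensors with $r\ll d^{3/2}$. Summing over slices of the tensor
reduces the main estimate of \cite[Appendix~D]{MS} to a few lines, and the
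exponent in the error bound improves from $1/5$ to $2/5$.

\subsection{Organization of the paper}
Section~\ref{s:prelim} fixes notation. The main theorem is stated in
Section~\ref{s:unfold}, the overcomplete result in Section~\ref{s:over}, and
the matrix estimate \eqref{e:sandwich} in Section~\ref{s:matrix}.
Appendices~\ref{a:tools}--\ref{a:unfold} contain the entire proof of the main
theorem. Appendix~\ref{a:over} treats the overcomplete case, and
Appendix~\ref{a:log} gives the example just mentioned.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the euclidean norm of a vector, and
$\|\cdot\|_\op$, $\|\cdot\|_\F$, $\|\cdot\|_\infty$ for the operator norm, the
Frobenius norm, and the largest absolute entry. For symmetric matrices,
$A\preceq A'$ means that $A'-A$ is positive semidefinite. The map $\Pi_\ee$ sets
to zero all entries with index outside $\ee$. The diagonal and off-diagonal
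parts of a square matrix $A$ are $\Pi(A)$ and $\Pi_\perp(A)$. For an orthogonal
projection $Q$ we put $\bar Q=I-Q$. An event holds \emph{with very high
probability} if it fails with probability $d^{-\omega(1)}$ as $d\to\infty$.

\subsection{Tensors and unfoldings}
For tensors in $(\R^d)^{\otimes k}$, with $d\ge2$ and $k\ge3$, we abbreviate
\[
N=d^k,\qquad L=k\log d>2,\qquad a=\lfloor k/2\rfloor,\qquad b=\lceil k/2\rceil.
\]
A tensor is \emph{symmetric} if its entries are invariant under permutations of
the $k$ indices. Its \emph{unfolding} is the $d^a\times d^b$ matrix whose rows
are labelled by the first $a$ indices and whose columns are labelled by the
last $b$.

\section{Completion by unfolding}\label{s:unfold}

Let $\bT\in(\R^d)^{\otimes k}$ be a nonzero deterministic symmetric tensor with
unfolding $X$. We observe $\Pi_\ee\bT$, where $\ee\subseteq[d]^k$ is a uniformly
random set of even size $n$. The theorem of this section is proved in
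Appendix~\ref{a:unfold}.

\subsection{The algorithm}
The estimator is that of \cite{MS}, without modification.

\begin{alg}[unfolding, with threshold $\lm$]\label{alg:unfold}
Put $p=n/(2N)$ and $q=p/(1-p)$.
\begin{enumerate}[1.]
\item Split $\ee$ uniformly at random into halves $\ee_1,\ee_2$, and put
$\bY_i=\Pi_{\ee_i}\bT$.
\item With $Z$ the unfolding of $\bY_1$, form
\begin{equation}\label{e:B}
B=p^{-1}\Pi(ZZ^\sT)+p^{-2}\Pi_\perp(ZZ^\sT)\,.
\end{equation}
\item Let $Q$ be the spectral projection of $B$ for the interval $[\lm,\infty)$.
\item Output $\hTs=\cQ\hT$, where $\hT=\bY_1+q^{-1}\bY_2$ and
\[
\cQ=\begin{cases}
Q\otimes Q\otimes Q & k=3,\\
Q\otimes Q & k\ge4\text{ even},\\
Q\otimes Q\otimes I_d & k\ge5\text{ odd}.
\end{cases}
\]
\end{enumerate}
\end{alg}

\subsection{Assumptions and guarantee}
The conditions on $\bT$ are also those of \cite{MS}.

\begin{ass}\label{ass:main}
The unfolding $X$ and the parameters $(R,\alpha,\mu)$ satisfy
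\[
\rank X\le R\le r_{\max}\,,\qquad
N\|X\|_\infty^2\le\alpha\|X\|_\F^2\,,\qquad
\mu\|X\|_\F^2=R\|X\|_\op^2\,,
\]
where $r_{\max}$ is $d^{3/4}$ for $k=3$, $d^{k/2}$ for even $k$, and
$d^{k/2-1}$ for odd $k\ge5$.
\end{ass}

Since $0<\|X\|_\F^2\le R\|X\|_\op^2$, we have $\mu\ge1$; also $R\ge1$. We
measure the sample size by
\[
\vartheta=\alpha Rd^{k/2}/n\,.
\]

\begin{thm}\label{t:main}
Let $\bT$ satisfy Assumption~\ref{ass:main}, and suppose
$\vartheta/\mu\le1/(48L^2)$. Fix any $\eta>16L^2\vartheta/\mu$, and run
Algorithm~\ref{alg:unfold} with $\lm=\eta\|B\|_\op$. Then
\[
\|\hTs-\bT\|_\F\le4(\eta\mu)^{1/2}\|\bT\|_\F
\]
with probability at least $1-5(N+1)^3e^{-L^2}$, and hence with very high
probability.
\end{thm}

The theorem of Montanari and Sun is obtained by substituting their threshold.

\begin{cor}\label{c:MS}
Let $\bT$ satisfy Assumption~\ref{ass:main}, and suppose
$n\ge32L^{12}\alpha R\mu^{1/2}d^{k/2}$. For any $\kappa\ge0$, the output of
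Algorithm~\ref{alg:unfold} with
\begin{equation}\label{e:MSthreshold}
\lm=4L^{2\kappa}\bigg(\frac{\alpha R\mu^{1/2}}{n/d^{k/2}}\bigg)^{2/3}\|B\|_\op
\end{equation}
satisfies, with very high probability,
\begin{equation}\label{e:MSbound}
\|\hTs-\bT\|_\F\le
8L^{\kappa}\bigg(\frac{\alpha R\mu^2}{n/d^{k/2}}\bigg)^{1/3}\|\bT\|_\F\,.
\end{equation}
\end{cor}

\begin{proof}
Here $\eta=4L^{2\kappa}(\vartheta\mu^{1/2})^{2/3}$. As $\mu\ge1$ and $L>2$, we
have $\vartheta\le1/(32L^{12})<1/(64L^6)$. This gives both
$\vartheta/\mu\le1/(48L^2)$ and
$\eta\ge4\vartheta^{2/3}>16L^2\vartheta/\mu$. So Theorem~\ref{t:main} applies,
and $4(\eta\mu)^{1/2}=8L^\kappa(\vartheta\mu^2)^{1/3}$.
\end{proof}

\begin{rmk}\label{r:log}
Theorem~1 of \cite{MS} assumes in addition that
$n\le L^{16}\alpha R\mu^2d^b$. It uses the threshold \eqref{e:MSthreshold} with
$\kappa=4$, and asserts \eqref{e:MSbound} with prefactor $20L^3$. It is deduced
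by putting $t=L^{16}\mu^3$ in the bound $20L^{4/3}(t\mu)^{1/6}\vartheta^{1/3}$
of \cite[Theorem~4]{MS}, but this substitution gives
$20L^4(\vartheta\mu^2)^{1/3}$. Proposition~\ref{p:log} shows that the statement
as printed is false. Corollary~\ref{c:MS} proves both natural repairs:
$\kappa=4$ keeps the printed threshold, and $\kappa=3$ keeps the printed error
bound. (We refer throughout to the arXiv version of December 2016.)
\end{rmk}

Smaller thresholds do better. The choice $\eta=25L^2\vartheta/\mu$ in
Theorem~\ref{t:main} gives
\[
\|\hTs-\bT\|_\F\le20L\bigg(\frac{\alpha Rd^{k/2}}{n}\bigg)^{1/2}\|\bT\|_\F\,.
\]
This confirms the suspicion in \cite{MS} that the exponent $1/3$ is not
optimal. A rate of this form, with a condition number factor, was proved for a
different estimator in \cite[Corollary~1]{XYZ}.

\section{Random three-tensors of high rank}\label{s:over}

We now take $k=3$ and allow $r$ to exceed $d$. The main theorem does not depend
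on this section, whose result is proved in Appendix~\ref{a:over}.

\subsection{The algorithm}
The second estimator of \cite{MS} builds on ideas from \cite{HSSS}. As in
\cite{MS}, the set sizes in the first step are assumed to be integers.

\begin{alg}[contraction, with threshold $\lm$]\label{alg:contract}
Define $\delta$ by $1-(1-\delta)^3=n/d^3$.
\begin{enumerate}[1.]
\item Choose $\ee_1,\ee_2,\ee_3\subseteq\ee$ uniformly, subject to any $j$ of
them having exactly $d^3\delta^j$ common elements ($j=1,2,3$).
\item Form $W=\sum_{\ell\le d}S_\ell\otimes S'_\ell$, where $S_\ell$ and
$S'_\ell$ are the $d\times d$ slices of $\delta^{-1}\Pi_{\ee_1}\bT$ and
$\delta^{-1}\Pi_{\ee_2}\bT$ with first index $\ell$.
\item Let $Q$ project onto the span of the left singular vectors of $W$ with
singular values at least $\lm$.
\item Output $\hTs=\cQ\hT$, where $\cQ=Q\otimes I_d$ and
$\hT=\delta^{-1}\Pi_{\ee_3}\bT$.
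\end{enumerate}
\end{alg}

\subsection{Model and guarantee}

\begin{ass}\label{ass:random}
The tensor $\bT$ is given by \eqref{e:lowrank} with $k=3$. The $a_s$ are
independent copies of a random vector $x$ that has the same law as $-x$, with
$\E[xx^\sT]=I_d/d$ and $\E e^{\ip xv}\le e^{\tau^2\|v\|^2/(2d)}$ for all
$v\in\R^d$. The constant $\tau$ is fixed.
\end{ass}

\begin{thm}\label{t:over}
Under Assumption~\ref{ass:random} there is a constant $C$ with the following
property. Suppose $(\log d)^C\le r\le d^2$ and
$\zeta\equiv\max\{r,d\}\,d^{3/2}/n\le1$. Then for any deterministic
$\lm\ge(\log d)^C\zeta$, the output of Algorithm~\ref{alg:contract} satisfies
\[
\|\hTs-\bT\|_\F\le3\lm^{1/2}\|\bT\|_\F
\]
with very high probability.
\end{thm}

The threshold $\lm=\zeta^{4/5}$ of \cite[Theorem~2]{MS} is admissible once
$\zeta\le(\log d)^{-5C}$. It then gives relative error $3\zeta^{2/5}$, in place
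of $\zeta^{1/5}\operatorname{polylog}(d)$. The statement in \cite{MS} also
includes the ranges $(\log d)^{-5C}<\zeta\le1$ and $r<(\log d)^C$, for which we
make no claim. The proof given there likewise assumes that the threshold
exceeds the noise level and that $r$ grows with $d$.

\section{Gram matrices of partially revealed wide matrices}\label{s:matrix}

The following estimate is the main input to Theorem~\ref{t:main}. It assumes
nothing about the rank or singular vectors of $X$.

\begin{thm}\label{t:matrix}
Let $X\in\R^{d_1\times d_2}$ with $d_1\le d_2$, and put $N=d_1d_2$. Obtain $Z$
from $X$ by keeping each entry independently with probability $p$ and setting
the rest to zero, and define $B$ by \eqref{e:B}. If $1\le t\le p\sqrt N$, then
\eqref{e:sandwich} holds with
\begin{equation}\label{e:eps}
\epsilon=4t\sqrt N\,\|X\|_\infty^2/p
\end{equation}
with probability at least $1-3d_2e^{-t}$.
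\end{thm}

The dimensions enter $\epsilon$ only through their geometric mean. This is why
\eqref{e:sample} involves $d^{k/2}$ and not $d^{\lceil k/2\rceil}$.

\appendix

\section{A matrix inequality}\label{a:tools}

We use Lieb's theorem (\cite[Theorem~6]{Lieb}; see also
\cite[Theorem~3.4.1]{Tro15}), which also underlies the matrix Bernstein
inequality: \emph{for every symmetric matrix $H$, the function
$P\mapsto\tr\exp(H+\log P)$ is concave on positive definite matrices.}

Below, $(A_j)$ is a finite sequence of random matrices with square-integrable
entries, adapted to a filtration $(\cF_j)$, and
$\E_j=\E[\,\cdot\mid\cF_{j-1}]$. For Theorem~\ref{t:main} we need only
independent $A_j$, for which the conditional moments are ordinary moments.

\begin{ppn}\label{p:conc}
Let the $A_j$ be symmetric $m\times m$ matrices, and let $\beta,t>0$. Outside an
event of probability at most $2me^{-t}$, if $\max_j\|A_j\|_\op\le\beta$ then,
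for both signs,
\[
\pm\sum_j(A_j-\E_jA_j)\preceq\frac1\beta\sum_j\E_j[A_j^2]+\beta tI\,.
\]
\end{ppn}

\begin{proof}
Rescale so that $\beta=1$. The matrix $P_j=I+A_j+A_j^2$ always satisfies
$P_j\succeq\frac34I$, so we can define
$H_j=\sum_{i\le j}(\log P_i-\log\E_iP_i)$. Lieb's theorem and Jensen's
inequality give $\E_j\tr e^{H_j}\le\tr e^{H_{j-1}}$. The full sum $H$ therefore
has $\E\tr e^H\le m$, and by Markov's inequality $H\preceq tI$ outside an event
of probability at most $me^{-t}$.

Since $y\le\log(1+y+y^2)$ for $|y|\le1$, we have $A_j\preceq\log P_j$ whenever
$\|A_j\|_\op\le1$. Since $\log y\le y-1$ for $y>0$, we always have
$\log\E_jP_j\preceq\E_jA_j+\E_j[A_j^2]$. Substituting these in $H\preceq tI$
gives the claim for the plus sign. For the minus sign, replace $A_j$ by $-A_j$.
\end{proof}

\begin{cor}\label{c:conc}
Let the $A_j$ be $m_1\times m_2$ matrices, let $\sigma,t>0$, and put
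\[
V=\max\Big\{\Big\|\sum_j\E_j[A_jA_j^\sT]\Big\|_\op,\
\Big\|\sum_j\E_j[A_j^\sT A_j]\Big\|_\op\Big\}\,.
\]
Outside an event of probability at most $2(m_1+m_2)e^{-t}$, if $V\le\sigma^2$
and $\max_j\|A_j\|_\op\le\sigma/\sqrt t$ then
$\|\sum_j(A_j-\E_jA_j)\|_\op\le2\sigma\sqrt t$.
\end{cor}

\begin{proof}
Apply Proposition~\ref{p:conc} with $\beta=\sigma/\sqrt t$ to the matrices
$\big(\begin{smallmatrix}0&A_j\\A_j^\sT&0\end{smallmatrix}\big)$. These have the
same norms as the $A_j$, and their squares are block diagonal with blocks
$A_jA_j^\sT$ and $A_j^\sT A_j$.
\end{proof}

\section{Estimation of the Gram matrix}\label{a:matrix}

\begin{proof}[Proof of Theorem~\ref{t:matrix}]
Rescale so that $\|X\|_\infty=1$. We have $B=\sum_{\ell\le d_2}B_\ell$, with one
independent term for each column. If $x$ is column $\ell$ of $X$, and $\xi_i$
indicates that its $i$-th entry is kept, then
\[
(B_\ell)_{ij}=x_ix_jw_{\{i,j\}}\,,\qquad w_S=\prod_{i\in S}\frac{\xi_i}{p}\,,
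\]
where $\{i,i\}$ is a singleton. Since $\E w_S=1$, we have $\E B=XX^\sT$. Since
$\E[w_Sw_{S'}]=p^{-|S\cap S'|}$,
\[
\E[B_\ell^2]_{ij}=x_ix_j\sum_hx_h^2\,p^{-|\{i,h\}\cap\{h,j\}|}\,.
\]
For $i\ne j$ the intersection is $\{h\}$, so $\E[B_\ell^2]$ agrees with
$p^{-1}\|x\|^2xx^\sT$ off the diagonal. Its diagonal entries are at most
$p^{-2}\|x\|^2$. Using $\|x\|^2\le d_1$ and summing over columns,
\[
\sum_\ell\E[B_\ell^2]\preceq\frac{d_1}pXX^\sT+\frac N{p^2}I\,.
\]

Next, if $s$ entries of the column are kept, then $B_\ell$ has at most $s^2$
nonzero entries, so $\|B_\ell\|_\op\le\|B_\ell\|_\F\le s/p^2$. The count $s$ is
binomial with mean $pd_1\le p\sqrt N$, whence
\[
\P(s>3p\sqrt N)\le e^{-3p\sqrt N}\,\E e^s\le e^{(e-4)p\sqrt N}\le e^{-t}\,.
\]
Thus $\max_\ell\|B_\ell\|_\op\le\beta\equiv3\sqrt N/p$ with probability at least
$1-d_2e^{-t}$. By Proposition~\ref{p:conc}, with probability at least
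$1-(d_2+2d_1)e^{-t}$,
\[
\pm(B-XX^\sT)\preceq\frac{d_1}{3\sqrt N}XX^\sT
+\Big(\frac13+3t\Big)\frac{\sqrt N}pI
\preceq\frac13XX^\sT+\epsilon I\,.\qedhere
\]
\end{proof}

\section{Analysis of the unfolding algorithm}\label{a:unfold}

\subsection{Preliminary lemmas}
The first lemma reduces the problem to independent sampling. The second bounds
the sampling noise that survives a projection.

\begin{lem}\label{l:sampling}
Assign $N$ indices to $c$ classes in an i.i.d.\ manner, and suppose the expected
class sizes are integers. The probability of any event under a uniformly random
partition with exactly these sizes is at most $(N+1)^{c-1}$ times its
probability under the i.i.d.\ assignment.
\end{lem}

\begin{proof}
The uniform partition is the i.i.d.\ assignment conditioned on the first $c-1$
sizes being equal to their means. Given this for the earlier classes, the size
of the next class is binomial with unchanged mean. An integer mean of a binomial
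law is a mode, so it has probability at least $1/(N+1)$.
\end{proof}

\begin{lem}\label{l:noise}
Fix a tensor $\bF\in(\R^d)^{\otimes k}$ and an orthogonal projection $\cQ$ of
rank at most $D$. Let $\widehat\bF_u=\xi_u\bF_u/q$, where the $\xi_u$
($u\in[d]^k$) are independent $\mathrm{Ber}(q)$ variables. If $0<t\le qD$, then
with probability at least $1-2(N+1)e^{-t}$,
\[
\|\cQ(\widehat\bF-\bF)\|_\F^2\le4tD\|\bF\|_\infty^2/q\,.
\]
\end{lem}

\begin{proof}
Rescale so that $\|\bF\|_\infty=1$, and regard $A_u=\widehat\bF_u\cQ e_u$ as an
$N\times1$ matrix, where $(e_u)$ is the standard basis. Then
\[
V\le\sum_u\E\|A_u\|^2\le\frac1q\sum_u\|\cQ e_u\|^2
=\frac{\tr\cQ}q\le\frac Dq\equiv\sigma^2\,,
\]
and $\|A_u\|\le1/q\le\sigma/\sqrt t$. Apply Corollary~\ref{c:conc}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Place each index independently in $\ee_1$, in $\ee_2$, or in neither, with
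probabilities $p,p,1-2p$. By Lemma~\ref{l:sampling} it suffices to bound the
failure probability in this model by $5(N+1)e^{-t}$, where $t=L^2$.

\smallskip\noindent\emph{The threshold.}
Let $\epsilon$ be given by \eqref{e:eps}. Assumption~\ref{ass:main} gives
$N\|X\|_\infty^2\le(\alpha R/\mu)\|X\|_\op^2$, so
\begin{equation}\label{e:epsbound}
\epsilon\le8L^2(\vartheta/\mu)\|X\|_\op^2\le\tfrac16\|X\|_\op^2\,.
\end{equation}
In particular $\epsilon\le N\|X\|_\infty^2$, which forces $t\le p\sqrt N$. By
Theorem~\ref{t:matrix}, \eqref{e:sandwich} holds with probability at least
$1-3Ne^{-t}$. Fix any $\ee_1$ for which it does. Then
$\|B-XX^\sT\|_\op\le\frac12\|X\|_\op^2$, and hence
\begin{equation}\label{e:lambda}
\epsilon<\tfrac12\eta\|X\|_\op^2\le\lm\le\tfrac32\eta\|X\|_\op^2\,.
\end{equation}

\smallskip\noindent\emph{The signal lost.}
By the left inequality in \eqref{e:sandwich} and the definition of $Q$,
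\[
\tfrac23\bar QXX^\sT\bar Q\preceq\bar QB\bar Q+\epsilon I\preceq2\lm I\,.
\]
As $\bar QX$ has rank at most $R$, this gives $\|\bar QX\|_\F^2\le3R\lm$. Now
$\cQ$ is a product of at most three commuting orthogonal projections $\cQ_i$,
each applying $Q$ to one block of $a$ indices. Diagonalizing them simultaneously
shows that $\bar\cQ\preceq\sum_i\bar\cQ_i$. By the symmetry of $\bT$, each
$\|\bar\cQ_i\bT\|_\F$ equals $\|\bar QX\|_\F$. Therefore
\[
\|\bar\cQ\bT\|_\F^2\le9R\lm\,.
\]

\smallskip\noindent\emph{The noise kept.}
By the right inequality in \eqref{e:sandwich}, a unit vector $v$ in the range of
$Q$ satisfies
\[
\tfrac43\|X^\sT v\|^2\ge v^\sT Bv-\epsilon\ge\lm-\epsilon>0\,.
\]
So $X^\sT$ is injective on that range, and $\rank Q\le R$. In the three cases
defining $\cQ$, its rank is then at most $R^3$, $R^2$ and $R^2d$ respectively.
Since $R\le r_{\max}$, in each case $\rank\cQ\le D\equiv R\sqrt N$.

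Given $\ee_1$, each remaining index lies in $\ee_2$ independently with
probability $q\ge p$. Thus $\hT-\bT=\widehat\bF-\bF$ for $\bF=\bT-\bY_1$, and
$qD\ge p\sqrt N\ge t$. By Lemma~\ref{l:noise}, with conditional probability at
least $1-2(N+1)e^{-t}$,
\[
\|\cQ(\hT-\bT)\|_\F^2\le4tR\sqrt N\|X\|_\infty^2/p=R\epsilon\le R\lm\,.
\]

\smallskip\noindent\emph{Conclusion.}
By Pythagoras' identity, \eqref{e:lambda}, and the definition of $\mu$,
\[
\|\hTs-\bT\|_\F^2=\|\bar\cQ\bT\|_\F^2+\|\cQ(\hT-\bT)\|_\F^2
\le10R\lm\le15\eta\mu\|\bT\|_\F^2\,.\qedhere
\]
\end{proof}

\section{Analysis of the contraction algorithm}\label{a:over}

We now prove Theorem~\ref{t:over}. By Lemma~\ref{l:sampling} with eight
classes, we may take $\ee_1,\ee_2,\ee_3$ to be independent sets, each containing
every index independently with probability $\delta$.

Write $f\lesssim g$ if $f\le(\log d)^cg$ with very high probability, for a
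constant $c$ that does not depend on $C$. All such bounds below are uniform in
their indices, so we may take polynomially many at once. With $t=(\log d)^2$,
Corollary~\ref{c:conc} says that for deterministic $\sigma$ and matrices of
polynomial size,
\begin{equation}\label{e:rule}
\max_j\|A_j\|_\op\lesssim\sigma\ \text{ and }\ V\lesssim\sigma^2
\quad\Longrightarrow\quad
\Big\|\sum_j(A_j-\E_jA_j)\Big\|_\op\lesssim\sigma\,.
\end{equation}
Put $\bar r=\max\{r,d\}$ and $\rho^2=\bar r/(d^2\delta)$. From
$\delta\ge n/(3d^3)$ and $\zeta\le1$ we get
\begin{equation}\label{e:rho}
\sqrt d\,\rho^2\le3\zeta\,,\qquad d\delta\ge\sqrt d/3\,.
\end{equation}

\subsection{Estimates on the random tensor}
Let $M_s=a_sa_s^\sT$, and write $a_s=\|a_s\|\hat a_s$ with $\hat a_s$ a unit
vector (a fixed one if $a_s=0$). Assumption~\ref{ass:random} gives
$\P(|\ip xv|>y)\le2e^{-dy^2/(2\tau^2)}$ for unit $v$. Hence
$|\ip xv|\lesssim d^{-1/2}$, and $\E|\ip xv|^h=O(d^{-h/2})$ for each fixed
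$h\ge2$. Summing over coordinates, $\|x\|\lesssim1$ and $\E\|x\|^h=O(1)$.

\begin{lem}\label{l:random}
For $s\le r$, and unit vectors $u,v,w$ jointly independent of $a_1,\dots,a_s$,
\[
\Big|\sum_{j\le s}\ip{a_j}u\ip{a_j}v\ip{a_j}w\Big|\lesssim\frac{\sqrt r}{d^{3/2}}\,,
\qquad
\Big\|\sum_{j\le s}\ip{a_j}vM_j\Big\|_\op\lesssim\frac{\sqrt{\bar r}}d\,,
\qquad
\Big\|\sum_{j\le r}M_j\Big\|_\op\lesssim\frac{\bar r}d\,.
\]
Moreover, if $C$ is large enough, $\|\bT\|_\F^2\ge r/2$ with very high
probability.
\end{lem}

\begin{proof}
Condition on $u,v,w$. The three sums have means $0$, $0$ and $(r/d)I$. Their
terms have norms $\lesssim d^{-3/2}$, $\lesssim d^{-1/2}$ and $\lesssim1$. By
H\"older's inequality, for every unit $z$,
\[
\E[\ip xu^2\ip xv^2\ip xw^2]=O(d^{-3}),\quad
\E[\ip xv^2\|x\|^2\ip xz^2]=O(d^{-2}),\quad
\E[\|x\|^2\ip xz^2]=O(d^{-1}).
\]
So $V$ is $O(r/d^3)$, $O(r/d^2)$ and $O(r/d)$ respectively, and \eqref{e:rule}
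gives the three bounds. Next,
\[
\|\bT\|_\F^2=\sum_s\|a_s\|^6+2\sum_s\|a_s\|^3\sum_{j<s}\ip{a_j}{\hat a_s}^3\,.
\]
The first sum has mean at least $r$ by Jensen's inequality, and by
\eqref{e:rule} it deviates from its mean by $\lesssim\sqrt r$. The second has
absolute value $\lesssim r\sqrt r/d^{3/2}\le r/\sqrt d$. Both errors are $o(r)$
when $C$ is large.
\end{proof}

In particular $\|\bT\|_\infty^2\lesssim r/d^3$, and the slices
$T_\ell=\sum_s\ip{a_s}{e_\ell}M_s$ of $\bT$ have $\|T_\ell\|_\op\lesssim\rho$.

\subsection{The contracted tensor}

\begin{lem}\label{l:W}
Let $U$ be the $d^2\times r$ matrix with columns $\|a_s\|\,a_s\otimes a_s$. Then
$\|W-UU^\sT\|_\op\lesssim\zeta$.
\end{lem}

\begin{proof}
First condition on $\bT$. The slice $S_\ell$ has mean $T_\ell$. It is a sum of
independent single-entry matrices of norm at most
$\|\bT\|_\infty/\delta\lesssim\rho$ (by \eqref{e:rho}), with
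$V\le d\|\bT\|_\infty^2/\delta\lesssim\rho^2$. So \eqref{e:rule} gives
$\|S_\ell\|_\op\lesssim\rho$. Also, each of $\E[S_\ell S_\ell^\sT]$ and
$\E[S_\ell^\sT S_\ell]$ equals $T_\ell^2$ plus a diagonal matrix with entries in
$[0,d\|\bT\|_\infty^2/\delta]$, so has norm $\lesssim\rho^2$. The same holds for
the independent copy $S'_\ell$. The independent terms $S_\ell\otimes S'_\ell$ of
$W$ therefore have norms $\lesssim\rho^2$, and $V\lesssim d\rho^4$. By
\eqref{e:rule} and \eqref{e:rho},
\[
\|W-G\|_\op\lesssim\sqrt d\,\rho^2\le3\zeta\,,\qquad
G\equiv\sum_\ell T_\ell\otimes T_\ell
=\sum_{s,j}\ip{a_s}{a_j}M_s\otimes M_j\,.
\]

The terms of $G$ with $j=s$ sum to $UU^\sT$. Those with $j<s$ sum to
\[
H=\sum_sM_s\otimes G_s\,,\qquad G_s=\sum_{j<s}\ip{a_s}{a_j}M_j\,.
\]
Those with $j>s$ sum to $H$ with the two tensor factors exchanged, which has the
same norm. Let $\cF_s$ be generated by $M_1,\dots,M_r$ and $a_1,\dots,a_s$. Given
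$\cF_{s-1}$, the vector $a_s$ is determined up to a uniform sign, and hence so
is $M_s\otimes G_s$. This term thus has conditional mean zero and conditional
second moment $\|a_s\|^2M_s\otimes G_s^2$. By Lemma~\ref{l:random},
\[
\|M_s\otimes G_s\|_\op\lesssim\frac{\sqrt{\bar r}}d\le\frac{\bar r}{d^{3/2}}\,,
\qquad
V\le\max_s\big(\|a_s\|^2\|G_s\|_\op^2\big)\Big\|\sum_sM_s\Big\|_\op
\lesssim\frac{\bar r^2}{d^3}\,.
\]
Now \eqref{e:rule} gives $\|H\|_\op\lesssim\bar r/d^{3/2}$, which is at most
$\zeta$ because $n\le d^3$.
\end{proof}

The last bound, on the cross terms of $G$, is obtained in \cite{HSSS,MS} by
decoupling. Ordering the indices avoids that step.

\subsection{Completion error}

\begin{proof}[Proof of Theorem~\ref{t:over}]
For $C$ large, Lemma~\ref{l:W} gives $\|W-UU^\sT\|_\op<\lm$ with very high
probability. On this event $W$ has at most $r$ singular values in
$[\lm,\infty)$, so $\rank\cQ\le rd$. Furthermore
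\[
\|\bar QU\|_\op^2=\|\bar QUU^\sT\bar Q\|_\op\le\|\bar QW\|_\op+\lm\le2\lm\,.
\]
Viewed as a $d^2\times d$ matrix, $\bT$ equals $U\hat A^\sT$, where $\hat A$ has
the $r$ unit columns $\hat a_s$. Hence
\[
\|\bar\cQ\bT\|_\F^2\le\|\bar QU\|_\op^2\|\hat A\|_\F^2\le2r\lm\,.
\]
Condition on $\bT,\ee_1,\ee_2$ and apply Lemma~\ref{l:noise} with $\bF=\bT$,
$q=\delta$, $D=rd$ and $t=(\log d)^2$. For large $d$ we have $t\le qD$ by
\eqref{e:rho}, so
\[
\|\cQ(\hT-\bT)\|_\F^2\lesssim rd\|\bT\|_\infty^2/\delta\lesssim r\rho^2\le3r\zeta\,.
\]
For $C$ large, the left side is therefore at most $r\lm$ with very high
probability. By Pythagoras' identity and Lemma~\ref{l:random},
$\|\hTs-\bT\|_\F^2\le3r\lm\le6\lm\|\bT\|_\F^2$.
\end{proof}

\section{Remarks on the logarithmic factor}\label{a:log}

This appendix justifies Remark~\ref{r:log} and is not used in the proofs above.
The example has a component just below the threshold, which the algorithm
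discards.

\begin{ppn}\label{p:log}
Fix $k\ge3$. For all large even $d$, there are a symmetric tensor $\bT$
satisfying Assumption~\ref{ass:main} and a sample size
\[
32L^{12}\alpha R\mu^{1/2}d^{k/2}\le n\le L^{16}\alpha R\mu^2d^b
\]
with the following property. With very high probability,
Algorithm~\ref{alg:unfold} with threshold \eqref{e:MSthreshold} and $\kappa=4$
has error
\[
\|\hTs-\bT\|_\F\ge\tfrac13L^4(\vartheta\mu^2)^{1/3}\|\bT\|_\F\,.
\]
\end{ppn}

\begin{proof}
Take $R=\alpha=2$, and let $n$ be the least even integer with
$n\ge4L^{15}\sqrt N$. Then $\vartheta\le L^{-15}$, so
$\gamma\equiv L^4\vartheta^{1/3}<1$. Choose orthogonal $u,v\in\{\pm1\}^d$ and set
\[
\bT=u^{\otimes k}+\gamma v^{\otimes k}\,.
\]
The nonzero eigenvalues of $XX^\sT$ are $N$ and $\gamma^2N$, and
$\|X\|_\infty^2\le2(1+\gamma^2)$. So for large $d$, Assumption~\ref{ass:main}
holds with $\mu=2/(1+\gamma^2)\in[1,2]$, and $n$ lies in the stated range.

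As in Corollary~\ref{c:MS}, the hypotheses of Theorem~\ref{t:main} hold. By its
proof, so do \eqref{e:sandwich}, \eqref{e:epsbound} and \eqref{e:lambda}, with
very high probability. Since $\eta\ge4\gamma^2$, we get $\lm\ge2\gamma^2N$,
while $\epsilon\le8L^2\vartheta N<\frac23\gamma^2N$. The second largest
eigenvalue of $B$ is thus at most $\frac43\gamma^2N+\epsilon<\lm$. Hence $Q$,
and with it the unfolding of $\hTs$, has rank at most one. Every such matrix is
at Frobenius distance at least $\gamma\sqrt N$ from $X$, and
\[
\gamma\sqrt N\ge\frac{\gamma}{\sqrt2}\|\bT\|_\F
\ge\frac{L^4(\vartheta\mu^2)^{1/3}}{4^{1/3}\sqrt2}\|\bT\|_\F
\ge\tfrac13L^4(\vartheta\mu^2)^{1/3}\|\bT\|_\F\,.\qedhere
\]
\end{proof}

For $L>60$ this exceeds the bound with prefactor $20L^3$. It also shows that,
for the threshold of \cite{MS}, Corollary~\ref{c:MS} is attained up to a
constant factor.

\end{document}
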